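# Convex Programs for Anytime-Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime constraint bounds an agent's cumulative cost at every step with probability one. McMahan and Zhu handle such constraints by state augmentation, which can take exponential size unless the budget is perturbed, and they argue that linear programming does not apply. We determine when small convex programs exist for the unperturbed budget. For one constraint with arbitrary signed costs, we construct a semidefinite program of size $\mathrm{poly}(|M|,1/\epsilon)$ that approximates the optimal value within a factor $1+\epsilon$ for all non-negative reward functions at once. We also construct a linear program of quasi-polynomial size with the same guarantee. No state augmentation can match these bounds. Polynomial size is also impossible, unconditionally, with two constraints or with $\epsilon=0$. As a special case, knapsack has a fully polynomial semidefinite relaxation scheme. This answers the semidefinite version of a question of Van Vyve and Wolsey, and we answer the original linear version up to quasi-polynomial size.

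## 1 INTRODUCTION

Let $M$ be a constrained Markov Decision Process (cMDP) with budget $B$. A policy $\pi$ meets an *anytime constraint* if $\mathbb P^\pi[\forall k\in[H],\ \sum_{h\le k}c_h\le B]=1$. Think of a delivery vehicle that must never empty its battery. The roads and the battery stay fixed, while the rewards change with each day's orders. The operator would like one compact description of what the vehicle can safely do, valid for every reward function.

For expectation constraints, the linear program (LP) over occupancy measures is such a description (Altman, 1999). For anytime constraints, McMahan and Zhu (2024) add the cumulative cost to the state. The resulting MDP does not depend on the rewards, but its size is exponential in the precision of the costs. Rounding makes it small when the costs are suitably bounded. However, it then either exceeds the budget or may lose almost all of the value.

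They also observe that the optimal value is discontinuous in the costs, and conclude that continuous optimization is unsuitable. Indeed, feasibility can depend on the last bit of a long sum. A dynamic program can cope with this by letting the rewards decide which few budget thresholds matter. A program written before the rewards are known must be ready for exponentially many thresholds. Even for knapsack, which is the deterministic one-state case, the formulations we know of have $1/\epsilon$ in the exponent.

**Our Contributions.** We show that one anytime constraint can be captured, up to a factor $1+\epsilon$ in value and with no change to the budget, by either of the following (Theorem 2):

- a semidefinite program (SDP) of size $(|M|/\epsilon)^{O(1)}$;
- an LP of size $(|M|/\epsilon)^{O(\log L/\log\log L)}$, where $L=O(|M|)$ is the bit length of a cumulative cost.

Both are constructed deterministically, and neither needs a bound on the magnitude or precision of the costs.

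Three lower bounds show how far this can go. State augmentation needs $1/\epsilon$ in the exponent (Proposition 1). Two constraints rule out polynomial size for every ratio below $8/7$, and so does exactness with one constraint (Theorem 1).

Our programs keep only short fingerprints of the remaining budget. It is classical that fingerprints compare two numbers with small error. A fractional solution, however, need not come from any distribution over numbers, so the classical error bound does not apply to it. Our main technical step is to build fingerprints whose error bound *has a short proof inside the convex program*. Every fractional solution can then be decoded into true distributions over budgets.

### 1.1 Related Work.

**Anytime Constraints.** McMahan (2024) gave a fully polynomial-time approximation scheme for one anytime constraint, and McMahan (2025) gave bicriteria algorithms for a constant number of constraints. These algorithms take the rewards as input. They do not give a small convex feasible region that serves all rewards.

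**Knapsack Formulations.** Van Vyve and Wolsey (2006) asked whether knapsack has $(1+\epsilon)$-approximate LP formulations, independent of the objective, of size polynomial in the number of items $n$ and in $1/\epsilon$. Bienstock (2008) obtained size $n^{\mathrm{poly}(1/\epsilon)}$. Karlin et al. (2011) obtained SDPs of size $n^{O(1/\epsilon)}$ from the Lasserre hierarchy. For minimum knapsack, Bazzi et al. (2017) obtained ratio $2+\epsilon$ with LPs of size $(1/\epsilon)^{O(1)}n^{O(\log n)}$. To our knowledge these are the best previous bounds.

For both problems, we obtain ratio $1+\epsilon$ with SDP size $(n/\epsilon)^{O(1)}$ and LP size $(n/\epsilon)^{O(\log n/\log\log n)}$. Exact LPs require size $2^{\Omega(\sqrt n)}$ (Pokutta and Van Vyve, 2013), a bound recently raised to $2^{\Omega(n)}$ (arXiv:2612.35578).

**Techniques.** Comparing numbers through fingerprints of their prefixes comes from communication complexity (Nisan, 1993). Our fingerprints are low-degree extensions, analyzed one variable at a time as in Lund et al. (1992), and amplified by expander walks (Ajtai et al., 1987). Jeronimo et al. (2023) used sum-of-squares certificates of code distance for list decoding. Lemma 1 is a simple instance of the link between small circuits and non-negative factorizations used by Hrubeš (2012) and Bazzi et al. (2017). The rounding in Lemma 5 follows Halman et al. (2014).

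## 2 RELAXATIONS

**Constrained Markov Decision Processes.** A cMDP $M$ has $S$ states, $A$ actions, horizon $H$, initial state $s_0$, and budget $B\in\mathbb Q^d$. Taking action $a$ in state $s$ at time $h$ produces cost $c\in\mathbb Q^d$ and next state $s'$ with probability $p_h(c,s'\mid s,a)$. These distributions are rational, finitely supported, and listed explicitly. We write $|M|$ for the description length, excluding rewards.

Policies may be randomized and history-dependent. A policy is *feasible* if it meets the anytime constraint in every coordinate. We assume that a feasible policy exists.

**Objective.** The occupancy vector of $\pi$ is $u^\pi_h(s,a):=\mathbb P^\pi[s_h=s,a_h=a]$. For a reward vector $r$, let $V^*(r)$ be the maximum of $\langle r,u^\pi\rangle$ over feasible $\pi$.

**Definition 1 (Relaxation).** A set $\mathcal U\subseteq\mathbb R^{HSA}$ is an *$\alpha$-relaxation* of $M$ if it contains $u^\pi$ for every feasible $\pi$, and
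$$\langle r,u\rangle\le\alpha V^*(r)\qquad\text{for all }u\in\mathcal U\text{ and all }r\ge0.$$
It has *LP size* $R$ if it is a linear image of an affine section of $\mathbb R^R_{\ge0}$. It has *SDP size* $R$ if the same holds for the cone of $R\times R$ positive semidefinite matrices.

**State Augmentation.** An *augmentation* consists of a finite memory, a deterministic rule that updates it after each step, and a set of allowed actions for each time, state, and memory value. None of these depend on the rewards. It is *safe* if every policy that takes allowed actions at all $H$ steps is feasible. The exact reduction and the feasibility scheme of McMahan and Zhu are safe augmentations. No choice of rounding makes this method fully polynomial.

**Proposition 1 (Augmentation).** *Let $A\ge2$, let $H$ be even, and let $\epsilon=1/H$. There is a deterministic cMDP with $S=d=1$ and $|M|=\mathrm{poly}(A,H)$ such that any safe augmentation that can earn $V^*(r)/(1+\epsilon)$ for every $r\ge0$ has at least $A^{1/(2\epsilon)}$ memory values.*

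**Intractability.** Two constraints can force a sum to equal a target, and one such equation can encode many. Known lower bounds for Max-3SAT therefore transfer to our setting.

**Theorem 1 (Hardness).** *Fix $1\le\alpha<8/7$. There is a family of deterministic cMDPs with $S=1$, $A=d=2$, and $|M|=\mathrm{poly}(H)$ whose $\alpha$-relaxations require LP size $2^{H^{\Omega(1)}}$ and superpolynomial SDP size. The same holds with $d=1$ and $\alpha=1$.*

The remaining case for a relaxation scheme is $d=1$ with $\alpha=1+\epsilon$.

## 3 CERTIFIED COMPARISONS

**Certificates.** We need inequalities that a small convex program can recognize as valid.

**Definition 2 (Certificate).** A *test* is a $\{0,1\}$-valued function computed by a layered deterministic automaton that reads a bit string once, least significant bit first. A *dictionary* $\mathcal D$ of size $R$ is a set of at most $R$ tests, including the constant $1$, each with at most $R$ states per layer. For real functions on a common domain, we write $f\preceq g$ if $g-f$ equals

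- a non-negative combination of tests in $\mathcal D$ (*linear mode*), or
- a sum of squares of linear combinations of tests in $\mathcal D$ (*semidefinite mode*).

Each test equals its own square, so a linear certificate is also a semidefinite one. Adding certified inequalities, or scaling them by non-negative numbers, leaves the dictionary unchanged. If $f\preceq g$ and $0\preceq e$, then $ef\preceq eg$ over the dictionary of pairwise products, which has size $R^2$. We only nest a constant number of such multiplications.

Below, $x$ is the variable and $y$ is a parameter. A certificate's coefficients may depend on $y$ arbitrarily, but *the dictionary may not depend on $y$*. We write $\Delta(x,y)$ for Hamming distance.

**Lemma 1 (Automata).** *Consider a layered automaton whose input symbols $x_1,x_2,\dots$ are tuples of bits. Let $\sigma_i(x)$ be its state after $i$ symbols, and $\phi(x)$ its final state. For every $y$,*
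$$\mathbf 1[\phi(x)\ne\phi(y)]\preceq\Delta(x,y)$$
*in linear mode, using the tests $\mathbf 1[\sigma_{i-1}(x)=\sigma,\ x_i=a]$.*

**Equality.** The indicators $\mathbf 1[x=y]$ span a space of exponential dimension. We replace them by approximations that span a small space and provably behave like equality.

**Lemma 2 (Equality).** *For $\ell\ge16$ and $\delta\in(0,1)$, one can construct a dictionary on $\{0,1\}^\ell$, and for each $y$ an explicit linear combination $E_y$ of its tests, such that*
$$0\preceq E_y\preceq1,\qquad 1-E_y\preceq\Delta(\cdot,y),\qquad E_y\,\Delta(\cdot,y)\preceq\delta.$$
*The size is $(\ell/\delta)^{O(\log\ell/\log\log\ell)}$ in linear mode and $(\ell/\delta)^{O(1)}$ in semidefinite mode.*

The two modes differ in how they reach small error. The linear construction evaluates polynomials over a large field. The semidefinite construction uses a small field and amplifies along an expander walk, whose analysis is a sum of squares.

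**Order.** Two numbers are ordered by their highest differing bit, so equality of prefixes yields comparison. We also need comparisons to stay consistent when a cost is paid. Let $X:=\{0,\dots,2^L-1\}$ with $L\ge16$. Shifted arguments $b-c$ are read modulo $2^L$.

**Lemma 3 (Order).** *Let $\delta\in(0,1)$, and let $\mathcal C\ni0$ be a set of integers of absolute value below $2^L$. One can construct dictionaries $\mathcal D_0$ and $\mathcal D$, with $f(\cdot-c)\in\mathcal D$ for all $f\in\mathcal D_0$ and $c\in\mathcal C$, and explicit functions $G_t\in\operatorname{span}\mathcal D_0$ for $t\in X$, such that:*

1. *$|G_t(b)-\mathbf 1[b\ge t]|\le\delta$ for all $b\in X$.*
2. *$0\preceq G_t\preceq1+\delta$.*
3. *If $c\in\mathcal C$ and $t'\le t+c$, then $G_t(\cdot-c)\preceq G_{t'}+\delta$ on $\{b\in X: 0\le b-c<2^L\}$.*

*The certificates are over $\mathcal D$. Its size is $|\mathcal C|^{O(1)}(L/\delta)^{O(\log L/\log\log L)}$ in linear mode and $(|\mathcal C|L/\delta)^{O(1)}$ in semidefinite mode.*

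**Decoding.** The variables of our programs imitate measures on an interval of budgets.

**Definition 3 (Pseudo-Measure).** Let $J\subseteq X$ be an interval with $\max J+1\in X$. A *pseudo-measure on $J$* is a linear functional $\mu$ on the span of the functions $(fg)|_J$, for $f,g\in\mathcal D$, such that $\mu(e)\ge0$ whenever $0\preceq e$, and
$$\mu(G_{\min J})\ge(1-\delta)\mu(1),\qquad\mu(G_{\max J+1})\le\delta\mu(1).\tag{1}$$

Every non-negative measure on $J$ gives a pseudo-measure. Conversely, our comparisons can barely distinguish a pseudo-measure from a true one.

**Lemma 4 (Decoding).** *The pseudo-measures on $J$ are described by an LP in linear mode and by an SDP in semidefinite mode. The description can be computed in time polynomial in $L$ and the size bound for $\mathcal D$. For every pseudo-measure $\mu$, there is a non-negative measure $\nu$ on $J$ of mass $\mu(1)$ such that*
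$$|\mu(G_t)-\nu(\{b\ge t\})|\le2\delta\mu(1)\qquad\text{for all }t\in X.$$

## 4 RELAXATION SCHEMES

**Remaining Budget.** Let $d=1$, and scale the costs and budget to integers. Let $\mathcal C$ consist of $0$ and all supported costs, and let $c^{\rm abs}:=\max(1,\max_{c\in\mathcal C}|c|)$. Put $K:=(H+1)c^{\rm abs}$, and take the least $L\ge16$ with $2^L>2K$. We track the shifted remaining budget
$$b_h:=K-\sum_{t<h}c_t\ \in\ Y_h:=\{b\in\mathbb Z:|b-K|\le(h-1)c^{\rm abs}\}.$$

Set $F_{H+1}(s):=Y_{H+1}$. Working backward, let $F_h(s,a)$ be the set of $b\in Y_h$ such that every supported outcome $(c,s')$ has $b-c\ge K-B$ and $b-c\in F_{h+1}(s')$. Let $F_h(s):=\bigcup_aF_h(s,a)$.

By backward induction, these sets are upper segments of $Y_h$, and a policy is feasible exactly when $b_h\in F_h(s_h,a_h)$ almost surely for all $h$. Their endpoints are computable in polynomial time.

**Budget Classes.** A rare but large budget could unlock a huge reward, which would magnify a comparison error. To obtain a relative guarantee, we group budgets by how likely the agent is to hold them.

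**Lemma 5 (Classes).** *In polynomial time, one can partition each $F_h(s)$, $h\in[H]$, into intervals called classes, and assign each class $I$ a cap $\kappa_I\ge0$, such that:*

1. *every feasible $\pi$ has $\mathbb P^\pi[s_h=s,\ b_h\in I]\le\kappa_I$;*
2. *some feasible $\pi$ has $\mathbb P^\pi[s_h=s,\ b_h\ge\max I]\ge\kappa_I/4$.*

Let $N$ be the total number of classes, and apply Lemma 3 with $\delta:=\epsilon/(20N)$. Cut each $F_h(s,a)$ at the class boundaries and their shifts by supported costs. This gives polynomially many intervals $J$, which we call *pieces*. Each piece lies in one class of $F_h(s)$. When $h<H$, each supported outcome $(c,s')$ also places $J-c$ in one class of $F_{h+1}(s')$.

**Definition 4 (Fingerprint Program).** The program has a pseudo-measure $\mu_{h,s,a,J}$ on each piece $J$ of each $F_h(s,a)$. For a class $I$ of $F_h(s)$, write $\mu_{h,s,I}:=\sum_a\sum_{J\subseteq I}\mu_{h,s,a,J}$. The constraints are:

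- **Start:** $\sum_{a,J}\mu_{1,s,a,J}(1)=\mathbf 1[s=s_0]$ for every $s$.
- **Caps:** $\mu_{h,s,I}(1)\le\kappa_I$ for every class.
- **Flow:** for every $h<H$, every class $I$ of $F_{h+1}(s')$, and every $f\in\mathcal D_0$,
$$\mu_{h+1,s',I}(f)=\sum_{s,a,c}p_h(c,s'\mid s,a)\sum_{J:\,J-c\subseteq I}\mu_{h,s,a,J}\big(f(\cdot-c)\big).\tag{2}$$

The set $\mathcal U$ consists of the resulting vectors $u_h(s,a):=\sum_J\mu_{h,s,a,J}(1)$.

**Analysis.** Lemma 4 turns any solution into true measures. By (2) and Lemma 3, moving forward one step can raise their tail probabilities only slightly above what the dynamics allow. The optimal value function is monotone in the remaining budget, so it is a non-negative combination of thresholds. Small errors in the tails therefore cause small errors in value.

**Theorem 2 (Relaxation Schemes).** *For $d=1$ and $\epsilon\in(0,1]$, the set $\mathcal U$ is a $(1+\epsilon)$-relaxation of $M$. In semidefinite mode it has SDP size $(|M|/\epsilon)^{O(1)}$. In linear mode it has LP size $(|M|/\epsilon)^{O(\log L/\log\log L)}$. Each program can be written down deterministically in time polynomial in its size bound.*

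### 4.1 Approximation Guarantees

Since the guarantee holds for all rewards, every point of $\mathcal U$ is close to the occupancy vector of a policy that never exceeds $B$.

**Corollary 1 (Occupancies).** *For every $u\in\mathcal U$, some feasible $\pi$ satisfies $u\le(1+\epsilon)u^\pi$ and $\|u-u^\pi\|_1\le2\epsilon H$.*

Thus any number of expectation constraints with costs in $[-1,1]$ can be added to the program as linear inequalities. Every solution corresponds to a policy that meets the anytime constraint exactly and the added constraints within $2\epsilon H$.

**Corollary 2 (Knapsack and Paths).** *Fix the weights and the capacity of a maximum knapsack instance with $n$ items. There is an SDP relaxation of size $(n/\epsilon)^{O(1)}$, and an LP relaxation of size $(n/\epsilon)^{O(\log n/\log\log n)}$, with integrality gap at most $1+\epsilon$ for every non-negative objective. The same holds for minimum knapsack. It also holds for minimum-cost paths under one length budget in an $n$-vertex digraph with non-negative lengths.*

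**Limitations.** We do not obtain a polynomial-size LP, so the question of Van Vyve and Wolsey remains open in that strict form. The polynomial in our SDP bound has high degree. For a single known reward function, dynamic programming remains the better algorithm.

## 5 CONCLUSIONS

Anytime-constrained cMDPs admit fully polynomial semidefinite relaxation schemes with one constraint, and do not with two. State augmentation cannot achieve the positive result, and the loss of $1+\epsilon$ cannot be removed.

The only superpolynomial ingredient of our LP is Lemma 2. A polynomial-size linear certificate for its three inequalities would give fully polynomial LPs for every problem in Section 4. Conversely, a superpolynomial LP lower bound would separate linear from semidefinite programming on a problem that has a fully polynomial-time approximation scheme.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

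Let $H=2n$ and $B=A^n-1$. For $j\in[n]$, action $a\in\{0,\dots,A-1\}$ costs $aA^{j-1}$ at times $j$ and $n+j$. For $0\le w\le B$, let $\tau_w$ be the action sequence that lists the base-$A$ digits of $w$ and then those of $B-w$. It is feasible.

Give reward $1$ for each action that agrees with $\tau_w$, and $0$ otherwise. The optimum is $H$. Every other sequence earns at most $H-1<H/(1+\epsilon)$, so the augmentation must allow $\tau_w$.

Suppose $w>w'$ lead to the same memory value after $n$ steps. Then the first half of $\tau_w$ followed by the second half of $\tau_{w'}$ is allowed. Its cost is $w+B-w'>B$, contradicting safety. Hence there are at least $A^n$ memory values. ∎

### A.2 Proof of Theorem 1

A relaxation of Max-3SAT on $n$ variables has one feasible region, containing a point for each assignment. Each formula has a linear objective whose value at that point is the fraction of clauses the assignment satisfies. We use two published results, valid for each fixed $\alpha<8/7$.

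- LP relaxations with integrality gap at most $\alpha$ have size $2^{n^{\Omega(1)}}$ (Kothari et al., 2017).
- No polynomial-size family of SDP relaxations has integrality gap at most $\alpha$ (Lee et al., 2015).

Index all ordered triples of literals by $j\in[(2n)^3]$. The agent chooses one bit per step: first an assignment, and then three bits $y_j,y'_j,y''_j$ for each $j$. Let
$$t_j:=(\text{number of true literals in clause }j)+(1-y_j)+(1-y_j')+(1-y_j'')\in\{0,\dots,6\}.$$
We can write $\sum_j7^jt_j=\sum_hw_h(a_h)$ with non-negative integers $w_h(a)$. This sum equals $T:=3\sum_j7^j$ exactly when every $t_j=3$.

Let $w^{\max}:=\max_{h,a}w_h(a)$. Use costs $(w_h(a),\,w^{\max}-w_h(a))$ and budgets $(T,\,Hw^{\max}-T)$. The costs are non-negative, so only their totals matter. A sequence is therefore feasible exactly when each clause $j$ has $y_j+y_j'+y_j''$ true literals.

In a feasible sequence, $y_j=1$ implies that clause $j$ is satisfied. Conversely, every assignment extends to a feasible sequence in which $y_j$ is the truth value of clause $j$. Given a formula, reward the choice $y_j=1$ by the fraction of its clauses equal to $j$. Then $V^*(r)$ is the Max-3SAT optimum. An $\alpha$-relaxation of this cMDP is thus a Max-3SAT relaxation with gap at most $\alpha$. Since $H=\Theta(n^3)$, the first claim follows.

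For the second claim, drop the second constraint and consider the reward $r+w$. Sequences of cost at most $T-1$ earn at most $T$. The optimum is therefore $T$ plus the Max-3SAT optimum. Intersecting a $1$-relaxation with the hyperplane $\langle w,u\rangle=T$ gives an exact Max-3SAT relaxation of the same size. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Let $e_i:=\mathbf 1[\sigma_i(x)\ne\sigma_i(y)]$, so $e_0=0$. Telescoping gives
$$\Delta(x,y)-\mathbf 1[\phi(x)\ne\phi(y)]=\sum_i\big(e_{i-1}+\Delta(x_i,y_i)-e_i\big).$$
Equal states and equal symbols lead to equal states, so each summand is non-negative. For fixed $y$, the summand depends only on $(\sigma_{i-1}(x),x_i)$. It is therefore a non-negative combination of the stated tests. ∎

### B.2 Proof of Lemma 2

**Fingerprints.** Set $k:=\lceil\sqrt{\log_2\ell}\rceil$ and $m:=\lceil\log_k\ell\rceil$. Then $m+k=O(\log\ell/\log\log\ell)$. Let $q\ge k$ be a power of $4$, chosen below. Fix $\Gamma\subseteq\mathbb F_q$ of size $k$, and identify the bit positions with distinct points of $\Gamma^m$.

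Let $\hat x$ be the polynomial of degree below $k$ in each of $m$ variables that equals $x$ at these points and vanishes on the rest of $\Gamma^m$. Each value $\hat x(\omega)$ is a linear form in the bits of $x$. Hence any $j$ such values are computed by an automaton with $q^j$ states per layer, which stores their partial sums.

Fix $y$, and define
$$z_\omega:=\mathbf 1[\hat x(\omega)=\hat y(\omega)],\qquad\bar z:=q^{-m}\sum_{\omega\in\mathbb F_q^m}z_\omega,\qquad d_i:=\mathbf 1[x_i\ne y_i].$$
Place in the dictionary all bits and their complements. For each axis-parallel line $\Lambda$, also include the indicators of the $q^k$ possible restrictions $\hat x|_\Lambda$.

For any $\omega\in\Lambda$, we claim that in linear mode
$$\frac1q\sum_{\omega'\in\Lambda}z_{\omega'}\preceq z_\omega+\frac kq.\tag{3}$$
If $z_\omega=1$, the inequality holds pointwise. Otherwise $(\hat x-\hat y)|_\Lambda$ is a nonzero polynomial with fewer than $k$ roots, so it holds again. The difference of the two sides is a non-negative function of $\hat x|_\Lambda$, which proves (3).

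Let $\gamma$ be the point for bit $i$. Let $\bar z_j$ be the average of $z$ over the points that agree with $\gamma$ in coordinates $j+1,\dots,m$. Averaging (3) gives $\bar z_j\preceq\bar z_{j-1}+k/q$. Therefore $\bar z\preceq z_\gamma+mk/q$. Multiplying by $d_i=1-z_\gamma$ gives
$$d_i\bar z\preceq\frac{mk}q\,d_i.\tag{4}$$

**Linear mode.** Take the least admissible $q\ge\ell mk/\delta$, and let $E_y:=\bar z$. Both $z_\omega$ and $1-z_\omega$ are sums of line tests, so $0\preceq E_y\preceq1$. Add the tests of Lemma 1 for the automata computing each $\hat x(\omega)$. Then $1-z_\omega\preceq\Delta(\cdot,y)$, and averaging gives the second inequality. Summing (4) over $i$ gives the third. The dictionary has size $q^{O(m+k)}$.

**Semidefinite mode.** Take the least admissible $q\ge(2mk)^2$. Then $q^{m+k}=\ell^{O(1)}$ and $mk/q\le1/(2\sqrt q)$.

We use the following standard consequence of Gabber and Galil (1981), obtained by taking graph powers. For every perfect square $n$ and every $\lambda\in(0,1)$, one can efficiently construct a regular undirected multigraph on $n$ vertices, of degree $(2/\lambda)^{O(1)}$, whose walk matrix $W$ satisfies $\|Wv\|\le\lambda\|v\|$ for all mean-zero $v$. Take such a graph on $\mathbb F_q^m$ with $\lambda^2=1/(2\sqrt q)$. Inner products and norms below use the uniform probability measure on vertices.

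Let $T:=\lceil2\log_q(\ell/\delta)\rceil$. For each walk of at most $2T$ steps, add the indicators of the possible tuples of values of $\hat x$ along the walk. Also add the tests of Lemma 1 for the automaton computing that tuple. The size is $\ell^{O(1)}q^{O(T)}=(\ell/\delta)^{O(1)}$.

Define vectors of functions by $v_0:=z$ and $(v_{t+1})_\omega:=z_\omega(Wv_t)_\omega$. Set $E_y:=\|v_T\|^2$. For $t\le T$, each coordinate of $v_t$ is an average of walk tests.

Expanding the square shows that $E_y$ is the average, over walks of $2T$ steps, of the indicator that $\hat x$ and $\hat y$ agree along the walk. The first two inequalities now follow as in linear mode.

For the third, we have for $t<T$
$$\|v_{t+1}\|^2\ \preceq\ \|Wv_t\|^2\ \preceq\ \langle v_t,\mathbf 1\rangle^2+\lambda^2\|v_t\|^2\ \preceq\ (\bar z+\lambda^2)\|v_t\|^2.\tag{5}$$
Writing $v=v_t$, the three differences are sums of squares for the following reasons.

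1. The first is the average of $\big((1-z_\omega)(Wv)_\omega\big)^2$.
2. The second is a positive semidefinite quadratic form in $v$.
3. We have $\langle v,\mathbf 1\rangle=\langle v,z\rangle$ and $\|z\|^2=\bar z$. By Lagrange's identity, the third is half the average of $(v_\omega z_{\omega'}-v_{\omega'}z_\omega)^2$ over pairs $\omega,\omega'$.

Multiply (5) by $d_i$, multiply (4) by $\|v_t\|^2$, and combine them:
$$d_i\|v_{t+1}\|^2\preceq q^{-1/2}\,d_i\|v_t\|^2.$$
All $T$ of these certificates use products of at most three listed tests. Chaining them takes only addition and scaling, so the dictionary does not grow further. We obtain $d_iE_y\preceq q^{-T/2}d_i\bar z\preceq\delta/\ell$. Summing over $i$ completes the proof. ∎

### B.3 Proof of Lemma 3

Let $\ell:=L+1$, and apply Lemma 2 with error $\delta_0:=\delta/(10\ell^2)$. Put $\eta:=(\ell+1)\delta_0\le\delta$.

For $b,t\in X$, consider the $\ell$-bit numbers $x:=2b+1$ and $y:=2t$, with bits indexed from $0$. They always differ in bit $0$, and $x>y$ exactly when $b\ge t$. Let $x^{(j)}$ denote $x$ with its bits below $j$ set to zero. Define
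$$d_j^+:=x_j(1-y_j),\qquad d_j^-:=(1-x_j)y_j,\qquad d_j:=d_j^++d_j^-,\qquad\Delta_j:=\sum_{i\ge j}d_i,$$
$$e_j:=E_{y^{(j)}}(x^{(j)}),\qquad G_t:=\sum_{j=0}^{\ell-1}e_{j+1}d_j^+,\qquad G_t^-:=\sum_{j=0}^{\ell-1}e_{j+1}d_j^-.$$
Lemma 2 gives
$$0\preceq e_j\preceq1,\qquad1-e_j\preceq\Delta_j,\qquad e_j\Delta_j\preceq\delta_0.\tag{6}$$

**Dictionaries.** Let $\mathcal D_0$ consist of $1$ and the functions $x_jf(x^{(j+1)})$, where $f$ is a test from Lemma 2. Its span contains every $G_t$.

To form $\mathcal D$, start with the bits of $x$, their complements, the functions $f(x^{(j)})$, and all their shifts by $\mathcal C$. Add the tests for the $|\mathcal C|\ell^2$ automata in the third claim below. Then take products of a sufficiently large constant number of these. The bits of $b-c$ can be generated from those of $b$ with one carry bit, so all these functions are tests of the required size. None depends on a threshold.

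**First Claim.** Let $j$ be the highest bit where $x$ and $y$ differ. Higher bits contribute nothing to $G_t$. By (6), $e_{j+1}=1$, so bit $j$ contributes $\mathbf 1[b\ge t]$. Each lower bit contributes between $0$ and $\delta_0$.

**Second Claim.** Let $f_j:=e_{j+1}(1-d_j)$. Since $(1-d_j)d_j=0$, (6) gives
$$0\preceq f_j(1-e_j)\preceq f_j\Delta_j=f_j\Delta_{j+1}\preceq\delta_0.$$
Also $1-f_j=(1-e_{j+1})+e_{j+1}d_j$, so $0\preceq1-f_j\preceq\Delta_j$. Hence
$$0\preceq e_j(1-f_j)\preceq\delta_0.$$
Subtracting gives $-\delta_0\preceq f_j-e_j\preceq\delta_0$.

Now $G_t+G_t^-=\sum_j(e_{j+1}-f_j)$. Moreover, $e_\ell=1$ and $0\preceq e_0=e_0d_0\preceq\delta_0$. Telescoping yields
$$1-\eta\preceq G_t+G_t^-\preceq1+\eta.\tag{7}$$
Both $G_t$ and $G_t^-$ are certified non-negative, so $0\preceq G_t\preceq1+\eta$.

**Third Claim.** Now let $x:=2(b-c)+1$ and $y:=2t$, and let $x':=2b+1$ and $y':=2t'$. Primed symbols refer to the second pair. On the stated domain, $x'-x=2c$ and $y'-y\le2c$. We first show that for all $i,j$,
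$$d_i^+\,d_j'^{\,-}\preceq\Delta_{i+1}+\Delta'_{j+1}.\tag{8}$$
We may assume $y_i=0$ and $y_j'=1$, since otherwise the left side is zero. Define
$$\theta:=2c+2^i-2^j+1,\qquad\phi(w,w'):=\mathbf 1[w'-w\ge\theta].$$
Subtraction with carries computes $\phi$ with a constant number of states per layer. This automaton depends only on $(c,i,j)$.

Since $y^{(i+1)}\ge y-2^i+1$ and $y'^{(j+1)}\le y'-2^j$, we have $\phi(y^{(i+1)},y'^{(j+1)})=0$.

Whenever $d_i^+d_j'^{\,-}=1$, we have $x_i=1$ and $x_j'=0$. Then $x^{(i+1)}\le x-2^i$ and $x'^{(j+1)}\ge x'-2^j+1$, so $\phi(x^{(i+1)},x'^{(j+1)})=1$.

Apply Lemma 1 to these two inputs and multiply by $d_i^+d_j'^{\,-}$. This gives $d_i^+d_j'^{\,-}\preceq d_i^+d_j'^{\,-}(\Delta_{i+1}+\Delta'_{j+1})$, which implies (8).

Write $g:=G_t(\cdot-c)$. Multiply (8) by $e_{i+1}e'_{j+1}$, apply (6), and sum over $i,j$. The result is $g\,G_{t'}^-\preceq2\ell^2\delta_0$. Together with (7) and the second claim, this gives
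$$g\ \preceq\ g\,(G_{t'}+G_{t'}^-+\eta)\ \preceq\ G_{t'}+2\eta(1+\eta)+2\ell^2\delta_0\ \preceq\ G_{t'}+\delta.\qquad∎$$

### B.4 Proof of Lemma 4

**Description.** Represent $\mu$ by the matrix $Z$ with entries $Z_{fg}=\mu(fg)$. A matrix defines a linear functional on these functions exactly when it lies in the span of the matrices $(f(b)g(b))_{f,g}$, for $b\in J$. Non-negativity on certificates means $Z_{ff}\ge0$ for all $f$ in linear mode. In semidefinite mode it means that $Z$ is positive semidefinite. Condition (1) adds two linear inequalities.

We compute the span by the method of Tzeng (1992). Each function $fg\mathbf 1_J$ has a small automaton, since membership in an interval needs only a constant number of states per layer. Concatenate the indicator vectors of the current states of all these automata. Reading a given bit acts linearly on this vector.

Given a basis of reachable vectors at one layer, apply the two linear maps and discard dependent vectors. This gives a basis for the next layer, again made of $0/1$ vectors. Reading the outputs after $L$ layers gives the required span.

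**Decoding.** Write $m:=\mu(1)\ge0$ and $\tau(t):=\mu(G_t)$. Lemma 3 with $c=0$ gives
$$0\le\tau(t)\le(1+\delta)m,\qquad\tau(t)\le\tau(t')+\delta m\quad\text{for }t'\le t.$$
Define
$$\tau^*(t):=\begin{cases}m&t\le\min J,\\ \min\{m,\ \max_{t''\ge t}\tau(t'')\}&\min J<t\le\max J,\\0&t>\max J.\end{cases}$$
This function is non-increasing, so it is the tail function of a measure $\nu$ on $J$ of mass $m$.

In the middle case, $|\tau-\tau^*|\le\delta m$. In the first case, (1) gives $\tau(t)\ge\tau(\min J)-\delta m\ge(1-2\delta)m$. In the last, it gives $\tau(t)\le\tau(\max J+1)+\delta m\le2\delta m$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 5

Fix $h$ and $s$. Let $\rho(b)$ be the largest value of $\mathbb P^\pi[s_h=s,\ b_h\ge b]$ over feasible $\pi$. It equals $W_1(s_0,K)$, where $W_h(s',b'):=\mathbf 1[s'=s,\ b'\ge b]$ and, for $g<h$,
$$W_g(s',b'):=\max_{a:\,b'\in F_g(s',a)}\ \sum_{c,s''}p_g(c,s''\mid s',a)\,W_{g+1}(s'',b'-c).$$
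Run this recursion while rounding every positive value up to an integer power of $1+1/(2H)$. The output $\hat\rho(b)$ lies in $[\rho(b),2\rho(b)]$. It is non-increasing in $b$, since every operation is monotone.

Let $p_{\min}$ be the least positive probability in $M$. All positive values in the recursion lie in $[p_{\min}^H,2]$. Each rounded function is non-decreasing in $b'$, so it has polynomially many breakpoints. Storing only these computes $\hat\rho(b)$ in polynomial time.

For each integer $i$, form the class $\{b\in F_h(s):2^{-i-1}<\hat\rho(b)\le2^{-i}\}$ with cap $2^{-i}$. Put the budgets with $\hat\rho(b)=0$ in one class with cap $0$. There are polynomially many nonempty classes, and binary search finds their endpoints. Finally, $\rho(\min I)\le\kappa_I$ and $\rho(\max I)\ge\hat\rho(\max I)/2\ge\kappa_I/4$. ∎

### C.2 Proof of Theorem 2

**Size.** The number of pieces, $N$, $L$, and $|\mathcal C|$ are polynomial in $|M|$. Lemmas 3 to 5 give the bounds on size and construction time.

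**Feasible policies belong to $\mathcal U$.** Given a feasible $\pi$, set
$$\mu_{h,s,a,J}(f):=\mathbb E^\pi\big[f(b_h)\,\mathbf 1[s_h=s,\ a_h=a,\ b_h\in J]\big].$$
These are true measures, so they satisfy (1) by Lemma 3(1). The start and flow constraints express the dynamics, and the caps hold by Lemma 5(1). The resulting vector is $u^\pi$.

**Value.** Fix $r\ge0$. Let $V_{H+1}:=0$, and for $b\in F_h(s)$ let
$$V_h(s,b):=\max_{a:\,b\in F_h(s,a)}\Big\{r_h(s,a)+\sum_{c,s'}p_h(c,s'\mid s,a)V_{h+1}(s',b-c)\Big\}.\tag{9}$$
Feasible policies are exactly those that respect the sets $F_h(s,a)$. Hence $V_1(s_0,K)=V^*(r)$, as in McMahan and Zhu's exact reduction. By induction, $V_h(s,\cdot)$ is non-negative and non-decreasing.

For a class $I$ of $F_h(s)$, put $v_I:=V_h(s,\max I)$. Follow the policy from Lemma 5(2) until time $h$, and act optimally afterward. This policy is feasible and earns at least $\kappa_Iv_I/4$. Thus
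$$\kappa_Iv_I\le4V^*(r).\tag{10}$$
Also define
$$\widetilde V_I:=V_h(s,\min I)+\sum_{t\in I\setminus\{\min I\}}\big(V_h(s,t)-V_h(s,t-1)\big)G_t.$$
This function lies in $\operatorname{span}\mathcal D_0$. Its coefficients are non-negative and sum to $v_I$. Replacing each $G_t(b)$ by $\mathbf 1[b\ge t]$ recovers $V_h(s,b)$ on $I$.

Take any solution of the program, and decode each $\mu_{h,s,a,J}$ into $\nu_{h,s,a,J}$ by Lemma 4. Abbreviate one such pair by $\mu,\nu$. If $J$ lies in the class $I$ of $F_h(s)$, then
$$\mu(\widetilde V_I)\ge\int V_h(s,b)\,d\nu(b)-2\delta v_I\,\mu(1).\tag{11}$$

Next, suppose $h<H$ and $J-c$ lies in the class $I$ of $F_{h+1}(s')$. For $t\in I$ we have $|t+c-K|\le(h+1)c^{\rm abs}\le K$, so $t+c\in X$. Lemma 3(3) and Lemma 4 give
$$\mu\big(G_t(\cdot-c)\big)\le\mu(G_{t+c})+\delta\mu(1)\le\nu(\{b-c\ge t\})+3\delta\mu(1).$$
Summing with the coefficients of $\widetilde V_I$ yields
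$$\int V_{h+1}(s',b-c)\,d\nu(b)\ge\mu\big(\widetilde V_I(\cdot-c)\big)-3\delta v_I\,\mu(1).\tag{12}$$

Let $\Psi_h:=\sum_{s,a,J}\int V_h(s,b)\,d\nu_{h,s,a,J}(b)$. Each $\nu_{h,s,a,J}$ is supported where action $a$ is available in (9). For $h<H$, integrate (9), apply (12), and then apply the flow equation (2) to $\widetilde V_I$ and to $1$. This gives the first line below, and (11) gives the second:
$$\begin{aligned}\Psi_h&\ge\langle r_h,u_h\rangle+\sum_{s',I}\Big(\mu_{h+1,s',I}(\widetilde V_I)-3\delta v_I\,\mu_{h+1,s',I}(1)\Big)\\&\ge\langle r_h,u_h\rangle+\Psi_{h+1}-5\delta\sum_{s',I}v_I\,\mu_{h+1,s',I}(1).\end{aligned}$$
By the caps and (10), each term of the last sum is at most $4V^*(r)$. Equation (9) also gives $\Psi_H\ge\langle r_H,u_H\rangle$. Since $Y_1=\{K\}$, the start constraint gives $\Psi_1=V^*(r)$. Summing over $h$,
$$\langle r,u\rangle\le V^*(r)+20\delta N\,V^*(r)=(1+\epsilon)V^*(r).\qquad∎$$

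### C.3 Proof of Corollary 1

The feasible occupancy vectors form a polytope $\mathcal P$, since they are the projection of the occupancy polytope of the finite MDP on pairs $(s,b)$. Suppose $u/(1+\epsilon)$ lies outside the closed convex set $\mathcal P-\mathbb R_{\ge0}^{HSA}$. A separating vector $r$ must be non-negative, and it contradicts Theorem 2. Hence $u\le(1+\epsilon)u^\pi$ for some feasible $\pi$.

The start constraint and (2) with $f=1$ give $\sum_{s,a}u_h(s,a)=1$ for every $h$. So $u$ and $u^\pi$ both have total mass $H$, and $\|u-u^\pi\|_1=2\sum(u-u^\pi)_+\le2\epsilon H$. ∎

### C.4 Proof of Corollary 2

Frank and Tardos (1987) show that, given $w\in\mathbb Q^m$ and an integer $Z$, one can compute in polynomial time an integer vector $\bar w$ with $\mathrm{poly}(m,\log Z)$ bits such that $\langle w,z\rangle$ and $\langle\bar w,z\rangle$ have the same sign for all integer $z$ with $\|z\|_1<Z$. Apply this to the weights and the budget together, with $Z=n+2$. The feasible solutions are unchanged, and all data now have $\mathrm{poly}(n)$ bits.

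Each problem is a deterministic cMDP with $d=1$ and size $\mathrm{poly}(n)$.

- For maximum knapsack, the agent takes or skips item $h$ at time $h$, and pays its weight for taking it.
- For minimum knapsack, it pays the weight for skipping the item. The budget is the total weight minus the demand.
- For paths, the states are the vertices, the horizon is $n$, and the target has a free loop. Unavailable moves, and final moves that miss the target, cost $B+1$. Every feasible path appears as a feasible walk, and every feasible walk contains a feasible path of no larger objective value.

In each case the original variables are linear functions of $u$. Maximization follows directly from Theorem 2.

For minimization, apply Theorem 2 with accuracy $\epsilon/(2H)$. Let $g\ge0$ be the objective and $g^*$ its optimum. If $g^*=0$, the claim follows from $u\ge0$. Otherwise, let $g':=\min(g,g^*)$ entrywise. Its optimum is still $g^*$, because a trajectory that uses a truncated entry pays at least $g^*$.

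The reward $r:=g^*\mathbf 1-g'$ is non-negative and has $V^*(r)=(H-1)g^*$. Every $u\in\mathcal U$ has total mass $H$, so
$$Hg^*-\langle g',u\rangle\le\Big(1+\frac{\epsilon}{2H}\Big)(H-1)g^*.$$
It follows that $\langle g,u\rangle\ge\langle g',u\rangle\ge(1-\epsilon/2)g^*\ge g^*/(1+\epsilon)$. ∎
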